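# Symmetry Breaking and the Limits of Differential Stability in the Optimal Control of Navier-Stokes Flow in a Disc

Claude

*Autonomous unpublished manuscript*

**Abstract**

The distributed optimal control of two-dimensional Navier-Stokes flow towards rest is studied without control constraints. The objective weights energy, terminal energy, enstrophy and control effort. On a disc, and for any final time, the global minimizer is shown to be unique for all initial states if and only if the weights and the viscosity satisfy two algebraic relations. When these hold, the optimal feedback is linear damping. In every other case, some smooth rotation invariant initial state has a continuum of global minimizers. At this state the Hessian of the Lagrangian is not coercive at any global minimizer, the minimum value function is not differentiable, and no selection of optimal controls is continuous.

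## 1 Introduction

The stability theory for optimal flow control is local. It starts from a nominal solution at which the Hessian of the Lagrangian is coercive, and describes how that solution moves with the data. There are two reasons to ask when such a description is valid for all initial states:

- A feedback law, or a table of precomputed controls and sensitivities, has to cover initial states far from rest.
- The minimum value function can solve the Hamilton-Jacobi-Bellman equation classically only if it is differentiable in the initial state.

We study this question for the problem of Griesse, Hintermüller and Hinze [10] with zero desired states, *i.e.*, we

$$\text{minimize } J(y,u)=\frac{\alpha_Q}{2}\int_Q|y|^2+\frac{\alpha_T}{2}\int_\Omega|y(\cdot,T)|^2+\frac{\alpha_R}{2}\int_Q|\operatorname{curl}y|^2+\frac{\gamma}{2}\int_Q|u|^2 \tag{1}$$

over $u\in L^2(Q)$, where $Q=\Omega\times(0,T)$ and $\Omega\subset\mathbb R^2$, subject to

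$$y_t+(y\cdot\nabla)y-\nu\Delta y+\nabla\pi=u,\quad \operatorname{div}y=0,\quad y|_{\partial\Omega}=0,\quad y(\cdot,0)=y_0. \tag{2}$$

Here $\nu,\gamma,T>0$ and $\alpha_Q,\alpha_T,\alpha_R\ge0$. We call this problem **(P)** and write $\Phi(y_0)$ for its minimum value. Control bounds are discussed in Remark 7.4. The weights are called *balanced* if

$$\alpha_R=2\nu\alpha_T\qquad\text{and}\qquad\gamma\alpha_Q=\alpha_T^2. \tag{3}$$

For balanced weights, on any bounded $C^2$ domain, **(P)** has a unique solution for every $y_0$. It satisfies the coercivity condition of [10] and depends smoothly on $y_0$. Our main result is the converse on a disc. If (3) fails, by however little, then for every $T$ there is a smooth $y_0$ at which uniqueness, coercivity, continuous dependence and differentiability of $\Phi$ are all lost. Thus, on a disc, the conclusions of [10] extend to the global minimizers for all initial states exactly on a set of weights of codimension two. We prove the converse for the disc only, and the initial states we construct are large.

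The proof perturbs an unstable vortex shortly before the final time. The failure of (3) leaves a residual enstrophy term in the objective. If its coefficient is negative, the instability lowers the cost through its boundary layer at the wall. If it is positive, we shrink the vortex until the wall is negligible, and the instability lowers the cost by steepening vorticity gradients.

We now place this among earlier results. Local Lipschitz stability under coercivity is proved in [14, 19], and directional differentiability in [10], where coercivity is observed to hold for small adjoint states. Smoothness of an infinite horizon value function near a steady flow is shown in [5]. For semilinear equations, see [8] on differentiability of the value function and [3] on a sufficient condition for global optimality. Nonunique global minimizers were constructed by Pighin [13] for semilinear elliptic equations. Christof and Hafemeyer [7] obtained nonuniqueness and the absence of continuous selections for general nonaffine, weakly continuous control-to-state maps. Both works choose the desired state, and [7] also the desired control, whereas both are zero here. Symmetry breaking was observed numerically in [15] for a three-dimensional minimum action problem with a terminal constraint. We know of no earlier proof of nonuniqueness for **(P)**.

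The sufficiency of (3) is an elementary instance of inverse optimality [16]; the contribution of this paper is the necessity. Three tools are borrowed. The vortex is of the two-step type used by Castro, Faraco, Mengual and Solera [6] to simplify a construction of Vishik [18]. High order approximate solutions built on an unstable mode go back to Grenier [9]. The last section adapts the Dirichlet quotient method of [2, 4].

The paper is organized as follows. Section 2 fixes the setting, and Section 3 treats balanced weights. In Section 4 we derive two formulas for the second variation along rotation invariant flows. Section 5 constructs the flows and perturbations to which they are applied. The main theorem is proved in Section 6, and Section 7 deals with the minimum value function.

## 2 Preliminaries

Let $\Omega$ be a bounded $C^2$ domain. As usual, $H$ and $V$ are the closures of the solenoidal test fields in $L^2$ and $H^1$, $P$ is the orthogonal projection onto $H$, and $A=-P\Delta$ is the Stokes operator. We set

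$$H^{2,1}=L^2(0,T;D(A))\cap H^1(0,T;H),\qquad H^{2,1}_0=\{v\in H^{2,1}:v(0)=0\}.$$

For functions of the space variable, $|\cdot|$ and $(\cdot,\cdot)$ denote the $L^2$ norm and scalar product, except under an integral over space. The norm of $L^2(Q)$ is $\|\cdot\|$. Further,

$$B(y,z)=P((y\cdot\nabla)z),\qquad B^*(y,\lambda)=P((\nabla y)^\top\lambda-(y\cdot\nabla)\lambda),\qquad b(y,z,w)=((y\cdot\nabla)z,w),$$

and $\nabla^\perp=(-\partial_2,\partial_1)$. On $V$ one has $|\operatorname{curl}y|=|\nabla y|$ and $b(y,z,w)=-b(y,w,z)$. Since $H^{2,1}\subset L^4(0,T;W^{1,4})$, every $z\in H^{2,1}$ admits a function $M\in L^4(0,T)$ with

$$|B(z,v)|+|B(v,z)|+|B^*(z,v)|+|B^*(v,z)|\le M(t)|\nabla v|\quad\text{for all }v\in V. \tag{4}$$

Passing to the variables $\nu t$, $y/\nu$, $u/\nu^2$ and dividing $J$ by $\gamma\nu^3$ produces a problem with unit viscosity, unit control weight, and weights $\alpha_Q/(\gamma\nu^2)$, $\alpha_T/(\gamma\nu)$, $\alpha_R/(\gamma\nu^2)$. Condition (3) is unaffected. **Except in the statements of the theorems and the corollary, we therefore take $\nu=\gamma=1$.**

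The linearization of the state equation at $y$ is
$$Lv=v_t+Av+B(y,v)+B(v,y).$$
The following facts are standard; see [1, 10, 11, 17]. The damping term in (a) does not affect the usual estimates, and the regularity of $\lambda$ in (b) follows from (4).

**Lemma 2.1 (State and Adjoint Equations)**

*(a) Let $\alpha\ge0$, $y_0\in V$ and $u\in L^2(Q)$. The equation $y_t+Ay+B(y,y)+\alpha y=Pu$, $y(0)=y_0$, has a unique solution in $H^{2,1}$, which is a $C^\infty$ function of $(u,y_0)$. For every $y\in H^{2,1}$, the map $L+\alpha$ is an isomorphism from $H_0^{2,1}$ onto $L^2(0,T;H)$.*

*(b) Problem* **(P)** *has a global minimizer for every $y_0\in V$. Every minimizer satisfies $u=\lambda$, where $\lambda\in H^{2,1}$ solves*

$$-\lambda_t+A\lambda+B^*(y,\lambda)=-\alpha_Qy-\alpha_RAy,\qquad\lambda(T)=-\alpha_Ty(T). \tag{5}$$

*The reduced objective $\hat J(u,y_0)$ is smooth on $L^2(Q)\times V$, and $\partial_{y_0}\hat J=-(\lambda(0),\cdot)$.*

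Let $(y,u)$ be feasible with $u=Pu$, and let $v\in H^{2,1}_0$. The state $y+\epsilon v$ is produced by the control $u+\epsilon Lv+\epsilon^2B(v,v)$. The second derivative of $J$ along this curve at $\epsilon=0$ is

$$\mathcal H(v)=\|Lv\|^2+\alpha_Q\|v\|^2+\alpha_T|v(T)|^2+\alpha_R\|\nabla v\|^2+2\int_0^Tb(v,v,u)\,dt. \tag{6}$$

At a minimizer, $\mathcal H\ge0$. We call a minimizer *coercive* if, for some $\rho>0$,

$$\mathcal H(v)\ge\rho\|Lv\|^2\quad\text{for all }v\in H_0^{2,1}. \tag{7}$$

This is Assumption 3.4 of [10] in the absence of bounds. By Lemma 2.1(a) and Taylor's formula, a coercive minimizer is a strict local minimizer with respect to $y\in H^{2,1}$.

## 3 Global Stability for Balanced Weights

**Theorem 3.1** *Let $\Omega$ be a bounded $C^2$ domain and assume (3). For every $y_0\in V$, problem* **(P)** *has a unique global minimizer. It is coercive, it is a $C^\infty$ function of $y_0$, and*

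$$u=-\frac{\alpha_T}{\gamma}\,y,\qquad\Phi(y_0)=\frac{\alpha_T}{2}|y_0|^2 .$$

**Proof:** With $\alpha=\alpha_T$ we have $\alpha_R=2\alpha$ and $\alpha_Q=\alpha^2$. The energy identity $(u,y)=\frac12\frac{d}{dt}|y|^2+|\nabla y|^2$ gives

$$J(y,u)=\frac\alpha2|y_0|^2+\frac12\|u+\alpha y\|^2$$

for every feasible pair. By Lemma 2.1(a), exactly one feasible pair has $u+\alpha y=0$, and it depends smoothly on $y_0$. Differentiating twice at this pair yields $\mathcal H(v)=\|Lv+\alpha v\|^2$. Since $L+\alpha$ is an isomorphism, (7) follows. $\square$

## 4 The Second Variation along Azimuthal Flows

From now on $\Omega$ is the unit disc, with polar coordinates $(r,\theta)$. Rotations act on vector fields and preserve $J$ and the Navier-Stokes equations. The invariant elements of $H$ are the *azimuthal* fields $f(r)e_\theta$. They form a reducing subspace for $A$, on which $A=-\Delta$ and $B(y,y)=0$.

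For $\mu\ge0$ let $k(t,\mu)$ solve the Riccati equation

$$-k_t=\alpha_Q+\alpha_R\mu-2\mu k-k^2,\qquad k(T,\mu)=\alpha_T. \tag{8}$$

It exists for all $t\le T$, and $0\le k\le\alpha_T+(\alpha_Q+\alpha_R\mu)(T-t)$. If $y(T)$ is a finite sum of azimuthal eigenfunctions of $A$, we call

$$y(t)=\exp\Big(\int_t^T\big(A+k(t',A)\big)\,dt'\Big)\,y(T),\qquad u(t)=-k(t,A)\,y(t) \tag{9}$$

an *azimuthal extremal*.

**Lemma 4.1 (Symmetry Breaking)** *Suppose that $\mathcal H(v)<0$ for an azimuthal extremal $(y,u)$ and some $v\in H^{2,1}_0$. Then no global minimizer of* **(P)** *with $y_0=y(0)$ is rotation invariant.*

**Proof:** Restricted to azimuthal pairs, **(P)** is a strictly convex linear-quadratic problem. It decouples over the eigenfunctions of $A$ into scalar regulator problems with Riccati equation (8), so (9) is its only minimizer. An invariant global minimizer is azimuthal and must therefore equal (9). This contradicts $\mathcal H(v)<0$. $\square$

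Define scalar functions $\kappa,m,j,n$ of $t$ by

$$\kappa=k(\cdot,0),\qquad m=\alpha_R-2\kappa,\qquad -j'+2\kappa j=m,\quad j(T)=0,\qquad n=2j+j^2,$$

and put $e(t,\mu)=k-\kappa$ and $d(t,\mu)=k-\kappa-j\mu$.

**Lemma 4.2 (Completion of Squares)** *Along an azimuthal extremal, every $v\in H^{2,1}_0$ satisfies*

$$\mathcal H(v)=\|Lv+\kappa v\|^2+\int_0^Tm|\nabla v|^2dt-2\int_0^Tb(v,v,e(t,A)y)\,dt. \tag{10}$$

*If $v$ is also smooth and vanishes near $\partial\Omega$, then*

$$\mathcal H(v)=\|Lv+\kappa v+jAv\|^2-\int_0^Tn|Av|^2dt-2\int_0^Tb(v,v,d(t,A)y)\,dt. \tag{11}$$

**Proof:** We have $(Lv,v)=\frac12\frac d{dt}|v|^2+|\nabla v|^2-b(v,v,y)$. Since $\kappa^2-\kappa'=\alpha_Q$ and $\kappa(T)=\alpha_T$,

$$\|Lv+\kappa v\|^2=\|Lv\|^2+\alpha_Q\|v\|^2+\alpha_T|v(T)|^2+2\int_0^T\kappa\big(|\nabla v|^2-b(v,v,y)\big)dt.$$

Together with (6) and (9), this gives (10).

For (11), put $\omega=\operatorname{curl}v$. Then $Av=-\nabla^\perp\omega$ and $Ay=-\nabla^\perp\operatorname{curl}y$. Integration by parts shows that

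$$b(v,v,\nabla^\perp f)=\int\omega\,v\cdot\nabla f\,dx\quad\text{for smooth }f, \tag{12}$$

and that $b(y,v,Av)+b(v,y,Av)=\int\omega\,v\cdot\nabla\operatorname{curl}y\,dx=-b(v,v,Ay)$. Hence

$$(Lv+\kappa v,Av)=\tfrac12\tfrac d{dt}|\nabla v|^2+|Av|^2+\kappa|\nabla v|^2-b(v,v,Ay).$$

Using the equation for $j$, we obtain

$$\|Lv+\kappa v+jAv\|^2=\|Lv+\kappa v\|^2+\int_0^T\big(n|Av|^2+m|\nabla v|^2-2j\,b(v,v,Ay)\big)dt,$$

and (11) follows from (10). $\square$

**Lemma 4.3 (Behavior near the Final Time)** *If (3) fails, there are $q\in\{1,2\}$ and $m_0\ne0$ such that, with $n_0=2m_0/q$ and as $t\to T$,*

$$m=m_0(T-t)^{q-1}\big(1+O(T-t)\big),\qquad n=n_0(T-t)^q\big(1+O(T-t)\big).$$

*Moreover, $|e(t,\mu)|\le C\mu(T-t)^q$, and as long as $(1+\mu)(T-t)\le1$,*

$$d(t,\mu)=-\frac{n_0}{q+1}\,\mu^2(T-t)^{q+1}\big(1+O((1+\mu)(T-t))\big).$$

**Proof:** We have $m(T)=\alpha_R-2\alpha_T$ and $m'(T)=2(\alpha_Q-\alpha_T^2)$, and these numbers do not both vanish. This gives the expansions of $m$ and $n$. From (8),

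$$-e_t=\mu m-(2\mu+k+\kappa)e,\qquad-d_t=-n\mu^2-(2\mu+k+\kappa+j\mu)d,$$

and $e=d=0$ at $t=T$. The first bracket is nonnegative and the second is $O(1+\mu)$. Variation of constants completes the proof. $\square$

## 5 Construction of the Nominal Flow and Its Perturbation

Let $D_R$ be the disc of radius $R$ about the origin, with $D_\infty=\mathbb R^2$, and let $K=[3/4,3/2]$. We denote by $\mathcal C$ the smooth complex functions on $(0,\infty)$ supported in $K$, and by $\mathcal C[s]$ the polynomials in $s$ with coefficients in $\mathcal C$.

On functions $\psi(r)e^{3i\theta}$ the Laplacian acts as $\Delta_3=\partial_r^2+r^{-1}\partial_r-9r^{-2}$. Its Dirichlet inverse on $D_R$ is

$$\mathcal G_R\omega(r)=-\int G_R(r,r')\,\omega(r')\,r'dr',\qquad G_R=\frac16\Big[\Big(\frac{\min(r,r')}{\max(r,r')}\Big)^3-\Big(\frac{rr'}{R^2}\Big)^3\Big].$$

For an azimuthal field $U=r\beta(r)e_\theta$ we write $\bar\omega=\operatorname{curl}U$ and $g=\bar\omega'$. The Euler equation linearized at $U$, for a vorticity $\omega(r,s)e^{3i\theta}$, reads

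$$\omega_s=\mathcal L_R\omega:=-3i\beta\omega+3ir^{-1}g\,\mathcal G_R\omega .$$

If $g\in\mathcal C$, then $\mathcal L_R$ is a compact perturbation of a bounded skew-adjoint operator on $L^2(K)$. Its spectrum in the open right half-plane thus consists of isolated eigenvalues of finite multiplicity.

For $R=\infty$ the next lemma is essentially contained in [6]. We include a short proof which also covers large discs.

**Lemma 5.1 (An Unstable Vortex)** *There are $R_0\ge3$ and a smooth azimuthal field $U$, supported in $\{r\le3/2\}$ and with $g\in\mathcal C$, with the following property. For $R\in\{R_0,\infty\}$ the operator $\mathcal L_R$ has an eigenvalue $\sigma$ with $\operatorname{Re}\sigma>0$ and an eigenfunction $\omega_0\in\mathcal C$. With $\psi_0=\mathcal G_R\omega_0$,*

$$\omega_0=-g\eta,\qquad\text{where}\quad(\sigma+3i\beta)\eta=-3i\psi_0/r. \tag{13}$$

*If $R=R_0$, then $\psi_0'(R)\neq0$.*

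**Proof:** With $\sigma=-3ic$, the relations (13) amount to

$$c\eta=\mathcal M\eta:=\beta\eta+r^{-1}\int G_R(r,r')\,\eta(r')\,r'\,d\bar\omega(r').$$

We consider $\mathcal M$ on the Hölder space $C^{1/2}(K)$. The integral term maps $C(K)$ into the Lipschitz functions and is therefore compact. So the nonreal spectrum of $\mathcal M$ consists of isolated eigenvalues.

First take $R=\infty$, and let $\bar\omega$ equal $2$ for $r<1$, $-2$ for $1<r<\sqrt2$, and $0$ beyond. This vorticity has mean zero, and $\beta(1)=1$, $\beta(\sqrt2)=0$, $d\bar\omega=-4\delta_1+2\delta_{\sqrt2}$. On the values $(\eta(1),\eta(\sqrt2))$ the operator $\mathcal M$ acts by the matrix

$$\begin{pmatrix}1/3&1/6\\-1/6&1/3\end{pmatrix},$$

which has the eigenvalue $c=\frac13+\frac i6$. The eigenvector extends to an eigenfunction on $K$ upon dividing the integral term by $c-\beta$.

Now mollify $\bar\omega$ at a small scale as a function of $r^2$. This keeps the mean zero, so $U$ is smooth and has the stated support properties. Let the scale tend to zero and $R$ to infinity. The functions $\beta$ converge uniformly with bounded Lipschitz constants. The integral operators stay bounded from $C(K)$ into the Lipschitz functions, and converge in norm from $C^{1/2}(K)$ to $C(K)$. Because $\|f\|_{C^{1/2}}^2\le C\|f\|_\infty\|f\|_{\rm Lip}$, the operators $\mathcal M$ converge in norm on $C^{1/2}(K)$. Isolated eigenvalues of finite multiplicity persist under small perturbations [12, Chapter IV]. We may thus fix the scale and $R_0$ so that an eigenvalue with $\operatorname{Im}c>0$ exists for all $R\in[R_0,\infty]$.

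The function $\omega_0=-g\eta$ is nonzero, since otherwise $(c-\beta)\eta=0$. Finally, $\psi_0$ solves the regular linear differential equation $\Delta_3\psi_0=-g\psi_0/(r(c-\beta))$ for $r>0$. Hence it is smooth, and $\psi_0(R_0)=0$ excludes $\psi_0'(R_0)=0$. $\square$

Assume from now on that (3) fails. Let $h>0$ be a small parameter. We distinguish two cases according to the sign of $m_0$.

- **Wall case** ($m_0<0$). Put $R=R_0$ and take $\sigma,\omega_0,\psi_0$ for $\mathcal L=\mathcal L_{R_0}$.
- **Interior case** ($m_0>0$). Put $R=h^{-3}$ and take $\sigma,\omega_0,\psi_0$ for $\mathcal L=\mathcal L_\infty$.

In both cases let $\tau=h/R^2$ and $S=h^{-1/4}$, and rescale by

$$t=T+\tau s,\qquad y(x,t)=\frac Rh\,Y(Rx,s),\qquad v(x,t)=w(Rx,s),\qquad-S\le s\le0. \tag{14}$$

For small $h$ we have $\tau S<T$. Polar coordinates now refer to $D_R$, and all constants are independent of $h$.

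Let $A_R$ be the Stokes operator of $D_R$, and let $\Pi$ be its spectral projection onto the eigenvalues $\mu\le h^{-1/2}$. **The nominal flow is the azimuthal extremal (9) with $Y(\cdot,0)=\Pi U$.** It involves finitely many eigenfunctions and is defined on all of $[0,T]$.

**Lemma 5.2 (Expansion of the Nominal Flow)** *There are polynomials $Y_l(s)$, whose coefficients are linear combinations of $U,\Delta U,\Delta^2U,\dots$, such that $Y_0=U$ and, for every $N$ and $-S\le s\le 0$,*

$$\Big|(1+A_R)^3\Big(Y(s)-\sum_{l<N}h^lY_l(s)\Big)\Big|\le C_N\,h^N(1+|s|)^N .$$

**Proof:** Let $F(p_1,p_2)$ be the value at time one of the solution of

$$\dot k=-p_1(\alpha_Q-k^2)-p_2(\alpha_R-2k),\qquad k(0)=\alpha_T.$$

It is smooth near the origin, and (8) gives $k(T+\tau s,R^2\mu)=F(\tau s,h\mu s)$. By (9),

$$Y(s)=E(\tau s,hsA_R)\,\Pi U,\qquad E(p_1,p_2)=\exp\Big(-p_2-p_1\int_0^1F(\vartheta p_1,\vartheta p_2)\,d\vartheta\Big).$$

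On the range of $\Pi$ both arguments are at most $h^{1/4}$ in modulus. There, $E$ differs from its Taylor polynomial of degree $N-1$ by $O((h|s|(1+\mu))^N)$.

Since $U$ has compact support, $A_R^lU=(-\Delta)^lU$ for all $l$, with norms independent of $R$. This bounds the remainder. It also shows that $|A_R^l(U-\Pi U)|$ is smaller than any power of $h$, so $\Pi U$ may be replaced by $U$ in the Taylor polynomial. Finally, $\tau$ equals $h/R_0^2$ or $h^7$, and we sort the terms by powers of $h$. $\square$

Choose $\sqrt\sigma$ with positive real part. Let $\mathcal B$ be the space of functions $p(\zeta,s)e^{-\sqrt\sigma\zeta}$ with $p$ a polynomial.

**Lemma 5.3 (Corrector Equations)**

*(a) For $f\in\mathcal C[s]$ there is $\omega\in\mathcal C[s]$ with $(\partial_s+\sigma-\mathcal L)\omega=f$.*

*(b) For $f\in\mathcal B$ and a polynomial $a(s)$ there is $\phi\in\mathcal B$ with $(\partial_s+\sigma-\partial_\zeta^2)\phi=f$ and $\partial_\zeta\phi(0,s)=a(s)$.*

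**Proof:** (a) The Riesz projection at $\sigma$ splits $L^2(K)$ into two invariant subspaces. On the first, $\sigma-\mathcal L$ is nilpotent, and $\int_0^se^{-(s-s')(\sigma-\mathcal L)}f(s')ds'$ is a polynomial solution. On the second it is invertible, and we use the finite sum $\sum_l(-\partial_s)^l(\sigma-\mathcal L)^{-l-1}f$.

By descending induction on the degree, each coefficient $\tilde\omega$ of the solution satisfies $(\sigma+3i\beta)\tilde\omega=3ir^{-1}g\,\mathcal G\tilde\omega+\tilde f$ with $\tilde f\in\mathcal C$. Here $\mathcal G$ is the Green operator occurring in $\mathcal L$. It gains two derivatives, so $\tilde\omega\in\mathcal C$.

(b) Descending induction on the degree in $s$ reduces the claim to $s$-independent data. We have $(\sigma-\partial_\zeta^2)(pe^{-\sqrt\sigma\zeta})=(2\sqrt\sigma p'-p'')e^{-\sqrt\sigma\zeta}$, and $p\mapsto2\sqrt\sigma p'-p''$ maps the polynomials onto themselves. Adding a multiple of $e^{-\sqrt\sigma\zeta}$ adjusts the boundary condition. $\square$

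We say that $f=O_*(h^a)$ in a space $X$ if

$$\|f(s)\|_X\le Ch^a(1+|s|)^Ce^{s\operatorname{Re}\sigma}\quad\text{for }-S\le s\le0 .$$

With $\kappa$ and $j$ evaluated at $T+\tau s$, put

$$\mathcal Ew=w_s+B(Y,w)+B(w,Y)+h(1+\tilde\jmath)A_Rw+\tau\kappa w,$$

where $\tilde\jmath=0$ in the wall case and $\tilde\jmath=j$ in the interior case. Under (14), $\mathcal Ew$ corresponds to $\tau(Lv+\kappa v+\tilde\jmath Av)$.

**Proposition 5.4 (Approximate Growing Modes)** *For small $h$ there is a smooth real solenoidal field $w$ on $\overline{D_R}\times[-S,0]$, vanishing on $\partial D_R$ and near $s=-S$, such that $\mathcal Ew=O_*(h^9)$ in $L^2$. In addition:*

*(a) In the wall case, $w=O_*(1)$ in $L^2$, and $|\nabla w(s)|^2\ge c_1h^{-1/2}$ for $-1\le s\le0$, with $c_1>0$.*

*(b) In the interior case, $w$ vanishes near $\partial D_R$, and $w-w^0=O_*(h)$ in $H^2(\mathbb R^2)$, where $w^0=\nabla^\perp\operatorname{Re}(\psi_0e^{3i\theta+\sigma s})$.*

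**Proof:** *Step 1: Reduction to the vorticity.* Fix $N=12$. We seek $w=\nabla^\perp\operatorname{Re}(\Psi(r,s)e^{3i\theta+\sigma s})$. The fields constructed below are $O_*(h^{-1})$ in $W^{1,\infty}\cap H^2$. By Lemma 5.2, replacing $Y$, $\tau\kappa$ and $\tilde\jmath$ by their expansions up to order $h^{N-1}$ changes $\mathcal Ew$ by $O_*(h^{11})$ in $L^2$.

After this replacement, $\operatorname{curl}\mathcal Ew$ is the real part of $e^{3i\theta+\sigma s}$ times

$$(\partial_s+\sigma+3i\beta)\omega-\frac{3ig}{r}\Psi-h\Delta_3\omega+\sum_{1\le l<N}h^l\Big(3i\beta_l\omega-\frac{3ig_l}r\Psi+a_l\omega+\tilde a_l\,h\Delta_3\omega\Big), \tag{15}$$

where $\omega=\Delta_3\Psi$. Here $Y_l=r\beta_le_\theta$ vanishes for $r>3/2$, and $g_l=(\operatorname{curl}Y_l)'\in\mathcal C[s]$. The $a_l$ and $\tilde a_l$ are polynomials in $s$, and $\tilde a_l=0$ in the wall case.

Poincaré's inequality for the stream function gives $|f|\le CR\,|\operatorname{curl}f|$ for solenoidal $f$ tangent to $\partial D_R$. Since $R\le h^{-3}$, it suffices to make this curl $O_*(h^{12})$ in $L^2$.

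*Step 2: The interior case.* Insert $\tilde\Psi=\sum_{l<N}h^l\mathcal G_\infty\omega_l$ into (15). The coefficient of $h^0$ vanishes because $\omega_0$ is an eigenfunction. For $1\le l<N$, the coefficient of $h^l$ is $(\partial_s+\sigma-\mathcal L)\omega_l-f_l$, where $f_l\in\mathcal C[s]$ is determined by $\omega_0,\dots,\omega_{l-1}$. We make it vanish by Lemma 5.3(a). What remains is supported in $K$ and contributes $O_*(h^{12})$.

Now put $\Psi=\chi(r/R)\tilde\Psi$, with $\chi$ smooth, $\chi=1$ on $[0,\frac12]$ and $\chi=0$ on $[\frac34,\infty)$. For $r>3/2$ the function $\tilde\Psi$ is $r^{-3}$ times a polynomial in $s$ and $h$. The cutoff therefore adds to (15) terms of size $R^{-5}$, times a polynomial in $s$, on a set of area $O(R^2)$. Their contribution in $L^2$ is $O_*(R^{-4})=O_*(h^{12})$. The terms with $l\ge1$ and the cutoff change $w^0$ by $O_*(h)$ in $H^2$, which gives (b).

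*Step 3: The wall case.* Let $\varepsilon=h^{1/2}$ and $\zeta=(R-r)/\varepsilon$. Let $\chi(r)$ be smooth, zero for $r\le2$ and one near $r=R$. We take

$$\Psi=\sum_{l=0}^{2N}\varepsilon^l\psi_l(r,s)+\chi\sum_{l=0}^{2N}\varepsilon^{l+1}\phi_l(\zeta,s)-\chi\,\varepsilon^{2N+1}\phi_{2N}(0,s),$$

with $\omega_l\in\mathcal C[s]$, $\phi_l\in\mathcal B$, $\phi_{-1}=0$ and

$$\psi_l=\mathcal G_R\omega_l-\phi_{l-1}(0,s)\,(r/R)^3,\qquad\partial_\zeta\phi_l(0,s)=\partial_r\psi_l(R,s). \tag{16}$$

These relations give $\Psi=\partial_r\Psi=0$ at $r=R$, which is the no-slip condition.

Insert the first sum into (15). The coefficient of $\varepsilon^l$, $l\le 2N$, is $(\partial_s+\sigma-\mathcal L)\omega_l-f_l$. Here $f_0=0$, and $f_l\in\mathcal C[s]$ depends only on the functions $\omega_{l'},\phi_{l'}$ with $l'<l$.

For $r\ge2$, expression (15) equals $\Delta_3(\partial_s+\sigma-h\Delta_3+\sum h^la_l)\Psi$, and

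$$h\Delta_3=\partial_\zeta^2-\frac{\varepsilon}{R-\varepsilon\zeta}\,\partial_\zeta-\frac{9\varepsilon^2}{(R-\varepsilon\zeta)^2}.$$

Apply the operator in parentheses to $\sum\varepsilon^{l+1}\phi_l$ and expand in $\varepsilon$. The coefficient of $\varepsilon^{l+1}$ is $(\partial_s+\sigma-\partial_\zeta^2)\phi_l-\tilde f_l$, where $\tilde f_l\in\mathcal B$ depends only on $\phi_0,\dots,\phi_{l-1}$.

By Lemma 5.3 we can therefore determine $\phi_0,\omega_1,\phi_1,\omega_2,\dots$ in this order so that (16) holds and all these coefficients vanish for $l\le2N$. In particular,

$$\phi_0=-\sigma^{-1/2}\psi_0'(R)\,e^{-\sqrt\sigma\zeta}.$$

The first sum and the last term of $\Psi$ then contribute $O_*(\varepsilon^{2N+1})$ to the curl. The second sum leaves a remainder of order $\varepsilon^{2N+2}$ before the outer $\Delta_3$ is applied, and hence contributes $O_*(\varepsilon^{2N})=O_*(h^{12})$. Its terms involving derivatives of $\chi$ are exponentially small in $1/\varepsilon$.

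Clearly $w=O_*(1)$ in $L^2$, and

$$\operatorname{curl}w=\varepsilon^{-1}\chi\operatorname{Re}\big(\partial_\zeta^2\phi_0\,e^{3i\theta+\sigma s}\big)+O_*(1)\quad\text{in }L^2 .$$

Since $\psi_0'(R)\ne0$, the first term has squared norm at least a positive multiple of $\varepsilon^{-1}$ for $-1\le s\le0$. This gives (a).

*Step 4: Cutoff in time.* Multiply $w$ by a fixed smooth function of $s/S$ that vanishes near $-1$ and equals one on $[-\frac12,0]$. This alters $w$ only where $1\le16h|s|^4$. On that set every $O_*(1)$ term is $O_*(h^9)$, so all estimates are preserved. $\square$

## 6 Loss of Uniqueness and Coercivity

We can now prove our main result.

**Theorem 6.1** *Let $\Omega$ be the unit disc, let $\nu,\gamma,T>0$ and $\alpha_Q,\alpha_T,\alpha_R\ge0$, and suppose that (3) fails. Then there is an initial state $y_0$, a finite sum of azimuthal Stokes eigenfunctions, for which no global minimizer of* **(P)** *is rotation invariant. For this $y_0$, every global minimizer lies on a nonconstant closed curve of global minimizers, and none is coercive.*

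**Proof:** Take the nominal flow of Section 5. Define $v$ by (14) and Proposition 5.4, and extend it by zero to $t<T-\tau S$. Then $v\in H_0^{2,1}$. We show that $\mathcal H(v)<0$ for small $h$. Integrals in $s$ extend over $[-S,0]$ unless stated otherwise.

*Wall case.* In the variables (14), formula (10) reads

$$\mathcal H(v)=\frac1h\int|\mathcal Ew|^2ds+\tau\int m|\nabla w|^2ds-\frac2{R^2}\int b(w,w,Z)\,ds,\qquad Z=e(t,R^2A_R)Y.$$

The first term is $O(h^{17})$. By Lemma 4.3, $m\le\frac12m_0(\tau|s|)^{q-1}\le0$ on the whole interval. Proposition 5.4(a) thus bounds the second term above by $-c_2h^{q-1/2}$ with $c_2>0$. Since $R$ is fixed and $D(A_R^2)\subset W^{1,\infty}$, Lemmas 4.3 and 5.2 give

$$|b(w,w,Z)|=|b(w,Z,w)|\le C|w|^2|A_R^2Z|\le C(h|s|)^q|w|^2 .$$

Hence the third term is $O(h^q)$, and $\mathcal H(v)\le-c_2h^{q-1/2}+O(h^q)<0$.

*Interior case.* Formula (11) becomes

$$\mathcal H(v)=\frac1h\int|\mathcal Ew|^2ds-h\int n|\Delta w|^2ds-\frac2{R^2}\int b(w,w,d(t,R^2A_R)Y)\,ds .$$

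For $\mu\le h^{-1/2}$ and small $h$ we have $(1+R^2\mu)\tau|s|\le(1+\mu)h|s|\le1$. Lemmas 4.3 and 5.2 therefore yield

$$R^{-2}d(t,R^2A_R)Y=-\frac{n_0}{q+1}\,h\tau^q|s|^{q+1}\big(\Delta^2U+O(h(1+|s|))\big)\quad\text{in }L^2 .$$

We also have $|b(w,w',Z)|\le C\|w\|_{H^2}\|w'\|_{H^2}|Z|$ on $\mathbb R^2$. With Proposition 5.4(b) we obtain

$$\mathcal H(v)=O(h^{17})-n_0h\tau^q\big(I+O(h)\big), \tag{17}$$

where

$$I=\int_{-\infty}^0\Big(|s|^q|\Delta w^0|^2-\frac{2|s|^{q+1}}{q+1}\,b(w^0,w^0,\Delta^2U)\Big)ds .$$

Here $n_0>0$ and $h\tau^q=h^{1+7q}\ge h^{15}$. It remains to show that $I>0$.

Put $\eta^0=\operatorname{Re}(\eta e^{3i\theta+\sigma s})$. By (13), $\operatorname{curl}w^0=-g\eta^0$, and the radial component of $w^0$ is $(\partial_s+\beta\partial_\theta)\eta^0$. Moreover $\Delta^2U=\nabla^\perp\Delta\bar\omega$ and $(\Delta\bar\omega)'=\Delta g-g/r^2$. Thus (12) gives

$$b(w^0,w^0,\Delta^2U)=-\tfrac12X'(s),\qquad X(s)=\int_{\mathbb R^2}g\Big(\Delta g-\frac g{r^2}\Big)(\eta^0)^2dx .$$

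On the other hand,

$$|\Delta w^0|^2=\int_{\mathbb R^2}|\nabla(g\eta^0)|^2dx=\int_{\mathbb R^2}\big(g^2|\nabla\eta^0|^2-g\,\Delta g\,(\eta^0)^2\big)dx .$$

We integrate by parts in $s$ and use that $\eta^0$ has angular frequency three:

$$I=\int_{-\infty}^0|s|^q\int_{\mathbb R^2}g^2\Big(|\nabla\eta^0|^2-\frac{(\eta^0)^2}{r^2}\Big)dx\,ds\ \ge\ 8\int_{-\infty}^0|s|^q\int_{\mathbb R^2}\frac{(g\eta^0)^2}{r^2}\,dx\,ds>0 .$$

By (17), $\mathcal H(v)<0$ in this case too.

Fix such an $h$ and let $y_0=y(0)$. By Lemma 4.1, no global minimizer is rotation invariant. Since $y_0$ is invariant, all rotated copies of a global minimizer are global minimizers. They form a continuous closed curve in $H^{2,1}\times L^2(Q)$. Only finitely many rotations fix the given minimizer, so it is not a strict local minimizer and cannot satisfy (7). $\square$

## 7 Nondifferentiability of the Minimum Value Function

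To pass from nonuniqueness to instability with respect to $y_0$, we need to know that different minimizers have different initial adjoint states.

**Lemma 7.1 (Unique Continuation)** *Two global minimizers with the same $y_0$ and the same $\lambda(0)$ coincide.*

**Proof:** Put $\tilde\lambda=\lambda+\frac{\alpha_R}2y$. Since $B^*(y,y)=-B(y,y)$, the state equation and (5) give

$$y_t+Ay=\lambda-B(y,y),\qquad\tilde\lambda_t-A\tilde\lambda=B^*(y,\tilde\lambda)+\alpha_Qy+\tfrac{\alpha_R}2\lambda .$$

Let $z$ be the difference of the two pairs $(y,\tilde\lambda)$, and let $\mathcal A=\operatorname{diag}(A,-A)$. By (4), there is $M\in L^4(0,T)$ with

$$z_t+\mathcal Az=f,\qquad|f|^2\le M^2|\nabla z|^2\le M^2|\mathcal Az||z|,\qquad z(0)=0.$$

If $z\not\equiv0$, there are $t_0<t_1$ with $z(t_0)=0$ and $z\ne0$ on $(t_0,t_1]$. On this interval put $\Lambda=(\mathcal Az,z)/|z|^2$ and $\delta=|(\mathcal A-\Lambda)z|/|z|$. Then $|f|^2\le M^2(\delta+|\Lambda|)|z|^2$, and

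$$\Lambda'=-2\delta^2+\frac{2((\mathcal A-\Lambda)z,f)}{|z|^2}\le-\frac{\delta^2}2+\frac{M^4}2+M^2|\Lambda| .$$

Gronwall's inequality, applied backwards from $t_1$ to the negative part of $\Lambda$, shows that $\Lambda$ is bounded below. Choose $C_1$ so that $\Theta=\Lambda+C_1\ge1$. Then $|\Lambda|\le C_2\Theta$ and

$$(1/\Theta)'\ge\tfrac12(\delta/\Theta)^2-\tfrac12M^4-C_2M^2 .$$

As $0<1/\Theta\le1$, it follows that $\delta/\Theta\in L^2(t_0,t_1)$. Finally, Young's inequality gives

$$(\log|z|)'\le-\Lambda+M(\delta+|\Lambda|)^{1/2}\le C_1+\tfrac14M^2(\delta/\Theta+C_2).$$

The right hand side is integrable. So $\log|z(t)|$ is bounded below as $t\searrow t_0$, which contradicts $z(t_0)=0$. $\square$

**Theorem 7.2** *In the situation of Theorem 6.1, the function $\Phi:V\to\mathbb R$ is not Gâteaux differentiable at $y_0$. No map from $V$ to $L^2(Q)$ that selects a globally optimal control is continuous at $y_0$.*

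**Proof:** Let $u_1\neq u_2$ be globally optimal controls with adjoint states $\lambda_1,\lambda_2$. By Lemma 7.1, $\hat y_0=\lambda_1(0)-\lambda_2(0)\in V$ is nonzero. Use $u_1$ as a competitor at $y_0+\epsilon\hat y_0$ and $u_2$ at $y_0-\epsilon\hat y_0$. Lemma 2.1(b) gives, as $\epsilon\searrow0$,

$$\Phi(y_0+\epsilon\hat y_0)+\Phi(y_0-\epsilon\hat y_0)-2\Phi(y_0)\le-\epsilon|\hat y_0|^2+O(\epsilon^2). \tag{18}$$

This excludes Gâteaux differentiability.

Suppose that a selection is continuous at $y_0$, with values $u$ at $y_0$ and $u_\pm$ at $y_0\pm\epsilon\hat y_0$. Since $\hat J$ is $C^1$ and $\hat J(u_\pm,y_0)\ge\Phi(y_0)$,

$$\Phi(y_0\pm\epsilon\hat y_0)=\hat J(u_\pm,y_0\pm\epsilon\hat y_0)\ge\Phi(y_0)\pm\epsilon\,\partial_{y_0}\hat J(u,y_0)\hat y_0+o(\epsilon).$$

The sum of these two inequalities contradicts (18). $\square$

Theorems 3.1, 6.1 and 7.2 combine as follows.

**Corollary 7.3 (Characterization of Global Stability)** *Let $\Omega$ be the unit disc, and fix $\nu,\gamma,T>0$ and $\alpha_Q,\alpha_T,\alpha_R\ge0$. The following statements about* **(P)** *are equivalent.*

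*(a) $\alpha_R=2\nu\alpha_T$ and $\gamma\alpha_Q=\alpha_T^2$.*

*(b) The global minimizer is unique for every $y_0\in V$.*

*(c) For every $y_0\in V$, some global minimizer is coercive.*

*(d) Some continuous map from $V$ to $L^2(Q)$ selects globally optimal controls.*

*(e) $\Phi$ is Gâteaux differentiable on $V$.*

In particular, if the weights $\alpha_Q,\alpha_T,\alpha_R$ are not all zero, these properties hold for at most one Reynolds number. They hold for none if one of the three weights vanishes, as in velocity tracking without the curl term.

**Remark 7.4 (Control Constraints)** In [10] the control is subject to componentwise bounds in $L^2(Q)$. For balanced weights and any bounds that admit the control of Theorem 3.1, that control remains the only global minimizer and satisfies Assumption 3.4 of [10], however large its adjoint state is.

For unbalanced weights, let $u$ be an optimal control from Theorem 6.1. Let $u_b(x,t)$ be one plus the maximum of the Euclidean length of $u(\cdot,t)$ on the circle through $x$ centered at the origin. Since $u\in L^2(0,T;H^1)$, the Sobolev inequality on circles gives $u_b\in L^2(Q)$. The bounds $\pm u_b$, and all wider ones, are inactive for every rotated copy of $u$. These copies thus form a continuum of global minimizers of the constrained problem, and the proof of Theorem 7.2 applies to it without change.
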